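# Undecidability of Stable Conditional Independence in Relations and Possibility Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of conditional independence (CI) statements is stable if it is closed under enlarging conditioning sets. Relative to discrete probability measures, implication from stable sets has a finite complete axiomatization and is coNP-complete. We ask whether stability has the same effect for relations, where CI statements are embedded multivalued dependencies. We show that implication from stable sets is undecidable, both for finite and for arbitrary relations. This holds even when the conclusion is a marginal independence of two variables that the premises imply probabilistically. The result strengthens Herrmann's undecidability theorem for embedded multivalued dependencies, and the proof is an elementary reduction from the word problems for groups and for finite groups. For stable premises, we also show that implication relative to possibility measures on finite domains, in the minimum or the product sense, coincides with implication relative to finite relations. Finally, we derive that it is undecidable whether a stable set has a finite relation as a perfect model.

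*Key words:* conditional independence, stable conditional independence, embedded multivalued dependencies, possibility theory, undecidability

## 1 Introduction

Conditional independence has a meaning in several calculi besides probability theory. In the simplest one, we record only which combinations of values can occur. The state of knowledge is then a *relation*. The CI statement $I(A,B|C)$ says that, once $C$ is fixed, every possible value of $A$ can occur with every possible value of $B$. Database theory calls this an *embedded multivalued dependency* [1]. Possibility theory refines the picture by grading the combinations. These calculi share the semi-graphoid axioms, but they do not have the same valid implications [2,3].

The implication problem for unrestricted CI statements is undecidable. Herrmann [4,5] proved this for relations, and Li [6] and Kühne and Yashfe [7] proved it for probability measures. It is therefore important to know which restrictions on the premises restore decidability. One is *saturation*, which means that every premise mentions all variables. For relations, it leads to a polynomial-time algorithm [8].

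A much weaker restriction is *stability*: whenever $I(A,B|C)$ is a premise, so is every statement obtained by enlarging $C$. It was introduced by Matúš [9] and studied further by de Waal and van der Gaag [10]. Niepert, Van Gucht, and Gyssens [11,12] showed that probabilistic implication from stable premises has a finite complete axiomatization, reduces to propositional logic, and is coNP-complete.

In this paper, we ask whether stability also makes the relational and possibilistic implication problems decidable. There is reason to expect so. The propositional reduction parallels the classical one for multivalued dependencies [13]. Moreover, the undecidability proofs cited above use configurations such as three pairwise independent variables of which any two determine the third, and stability forces such variables to be constant.

The answer is nevertheless negative. We show that (1) implication from stable premises is undecidable for finite relations and for arbitrary relations, even if the conclusion has the form $I(a,b|\emptyset)$ and follows probabilistically, (2) for stable premises, implication relative to finite relations coincides with implication relative to possibility measures on finite domains, in both the minimum and the product sense, and (3) it is undecidable whether a stable set is exactly the set of CI statements satisfied by some finite relation. Hence, one and the same class of instances is coNP-complete for probability measures and undecidable for relations. Our argument does not use Herrmann's theorem, and so it also gives a new proof of that theorem.

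## 2 Conditional Independence

Let $S$ be a finite set of variables. We write unions by juxtaposition and identify a variable with its singleton set.

**Definition 1** *A* CI statement *over $S$ is an expression $I(A,B|C)$ with $A,B,C\subseteq S$ pairwise disjoint. It is* saturated *if $ABC=S$. A set $\mathcal C$ of CI statements is* stable *if it is closed under* strong union*: whenever $I(A,B|C)\in\mathcal C$ and $C\subseteq C'\subseteq S-AB$, also $I(A,B|C')\in\mathcal C$.*

In [11], the enlarged statements need only be implied by $\mathcal C$. Our requirement is stronger, and it does not depend on the calculus.

### *2.1 Satisfaction by Relations and Possibility Measures*

A *tuple* $t$ over $S$ assigns a value $t[s]$ to each $s\in S$. A *relation* is a non-empty set of tuples. We write $ag(t,t')$ for the set of variables on which $t$ and $t'$ agree. The *$s$-class* of $t$ in a relation, denoted $[t]_s$, consists of the tuples of the relation that agree with $t$ on $s$.

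**Definition 2** *A relation $R$* satisfies *$I(A,B|C)$ if, for all $t,t'\in R$ that agree on $C$, some $t''\in R$ agrees with $t$ on $AC$ and with $t'$ on $BC$.*

**Definition 3** *A* possibility measure *is a function $\pi$ from a product of finite domains, one for each variable, to $[0,1]$, with maximum $1$. Its marginals are obtained by maximizing. It satisfies $I(A,B|C)$ in the* minimum sense *if $\pi(\mathbf a,\mathbf b,\mathbf c)=\min(\pi(\mathbf a,\mathbf c),\pi(\mathbf b,\mathbf c))$ for all values $\mathbf a,\mathbf b,\mathbf c$ of $A,B,C$. It does so in the* product sense *if always $\pi(\mathbf c)\pi(\mathbf a,\mathbf b,\mathbf c)=\pi(\mathbf a,\mathbf c)\pi(\mathbf b,\mathbf c)$.*

We write $\mathcal C\models_{rel}c$ if every relation that satisfies $\mathcal C$ satisfies $c$. We write $\models_{fin}$ and $\models_{prob}$ for implication relative to finite relations and to discrete probability measures, respectively.

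### *2.2 The Probabilistic Implication Problem*

The *semi-lattice* of a CI statement is
$$\mathcal L(A,B|C)=\{V\subseteq S\mid V\supseteq C,\ V\not\supseteq A,\ V\not\supseteq B\},$$
and $\mathcal L(\mathcal C)$ is the union of the semi-lattices of the members of $\mathcal C$.

**Theorem 4** ([12], [11, Theorem 14]) *Let $\mathcal C$ be stable. Then $\mathcal C\models_{prob}c$ if and only if $\mathcal L(c)\subseteq\mathcal L(\mathcal C)$.*

The same papers give a complete inference system $\mathcal A$. It consists of semi-graphoid rules, strong union, and the rule *strong contraction*, which derives $I(D,E|C)$ from $I(A,B|C)$, $I(D,E|AC)$, and $I(D,E|BC)$.

## 3 Stable Conditional Independence in Relations

In this section, we first compare the calculi and then set up the tools for the reduction.

### *3.1 Comparison of the Implication Problems*

Relations with two tuples, used for multivalued dependencies in [13], give one inclusion.

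**Proposition 5** *Let $\mathcal C$ be stable. If $\mathcal C\models_{fin}c$, then $\mathcal L(c)\subseteq\mathcal L(\mathcal C)$, and hence $\mathcal C\models_{prob}c$.*

**Proof:** A relation $\{t,t'\}$ with $ag(t,t')=V$ violates a CI statement exactly when $V$ lies in its semi-lattice. So any $V\in\mathcal L(c)-\mathcal L(\mathcal C)$ gives a counterexample to $\mathcal C\models_{fin}c$. ∎

The converse fails, because strong contraction is not sound for relations. A closely related rule is known to fail there [2,3].

**Example 6** *Let $R$ be the relation over $(a,b,p,q)$ with the four tuples $(0,0,\cdot,\cdot)$, where $p,q\in\{0,1\}$, and the tuples $(1,0,0,0)$ and $(0,1,1,1)$. It satisfies $I(p,q|\emptyset)$, $I(a,b|p)$, $I(a,b|q)$, and all their consequences under strong union. It violates $I(a,b|\emptyset)$.*

**Theorem 7** *Let $\mathcal C$ be stable. The following statements are equivalent:*

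*(a) $\mathcal C\models_{fin}c$;*

*(b) $\mathcal C$ implies $c$ relative to possibility measures in the minimum sense; and*

*(c) $\mathcal C$ implies $c$ relative to possibility measures in the product sense.*

**Proof:** A finite relation is a $\{0,1\}$-valued possibility measure, for which the three notions of satisfaction coincide. So (b) and (c) each imply (a). A measure $\pi$ satisfies a statement in the minimum sense exactly when all the relations $\{t\mid\pi(t)\ge\lambda\}$, $0<\lambda\le1$, satisfy it. So (a) implies (b).

To show that (a) implies (c), we adapt the Möbius inversion of [12]. Let $\pi$ satisfy $\mathcal C$ in the product sense. Its support satisfies $\mathcal C$, and hence $c$. Therefore, the equation defining $c$ holds whenever $\pi(\mathbf a,\mathbf b,\mathbf c)=0$. It remains to prove it for the values taken by a tuple $t$ with $\pi(t)>0$.

Define $\Delta$ by $\log\pi(t[U])=\sum_{V\supseteq U}\Delta(V)$ for all $U\subseteq S$. The equation defining a CI statement holds at $t$ exactly when $\Delta$ sums to zero over its semi-lattice. Let $V\in\mathcal L(A,B|C)$ with $I(A,B|C)\in\mathcal C$. By stability, $I(A,B|V-AB)\in\mathcal C$. The semi-graphoid rules are sound in the product sense [3], so $\pi$ satisfies $I(A-V,B-V|V)$. The semi-lattice of this statement is contained in $\mathcal L(\mathcal C)$ and has $V$ as its least element. By downward induction on $|V|$, the function $\Delta$ vanishes on $\mathcal L(\mathcal C)$. By Proposition 5, it vanishes on $\mathcal L(c)$. ∎

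### *3.2 Constraint Systems*

It is convenient to allow functional dependencies during the reduction and to remove them at the end. A relation satisfies the *functional dependency* $C\to s$, where $s\notin C$, if tuples that agree on $C$ also agree on $s$.

**Definition 8** *For variables $a,b$, let $I^\uparrow(a,b|C)$ denote the set of all statements $I(a,b|C')$ with $C\subseteq C'\subseteq S-ab$. A* system *is a finite collection of such sets and of functional dependencies. A* model *of a system is a relation that satisfies all of them.*

When a system is used over a larger set of variables, $I^\uparrow$ always refers to the larger set. For a set $D$ of new variables, $\Sigma|D$ is obtained from $\Sigma$ by adding $D$ to every conditioning set and to the left side of every functional dependency. In a model of $\Sigma|D$, the tuples with a given value on $D$ project to a model of $\Sigma$.

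**Lemma 9** *(a) A relation satisfies $I^\uparrow(a,b|C)$ if and only if any two tuples $t,t'$ that agree on $C$ and differ on both $a$ and $b$ have a* witness *in the relation. This is a tuple $t''$ with*
$$t''[a]=t[a],\qquad t''[b]=t'[b],\qquad ag(t,t')\subseteq ag(t,t'').$$

*(b) If a relation satisfies a stable set or a system, then so does each of its classes $[t]_s$.*

**Proof:** For (a), a witness is what $I(a,b|ag(t,t'))$ provides, and it serves for every smaller conditioning set. If $t$ and $t'$ agree on $a$ or on $b$, then $t'$ or $t$, respectively, is already the tuple required by Definition 2.

For (b), functional dependencies pass to subsets. Apply a statement $I(A,B|C)$ to two tuples of the class. If $s\in ABC$, the resulting tuple lies in the class. Otherwise, apply $I(A,B|Cs)$ instead. ∎

The next lemma uses the duplication of variables due to Beeri and Vardi (see [5]). We include a proof to show that it respects stability.

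**Lemma 10** *From a system $\Sigma$ over $S$, one can compute a stable set $\mathcal C$ such that, for distinct $a,b\in S$, some (finite) model of $\Sigma$ violates $I(a,b|\emptyset)$ if and only if some (finite) relation satisfying $\mathcal C$ does.*

**Proof:** Add a new variable $s^*$ for each $s\in S$, and call the enlarged set $S^+$. Add to $\Sigma$ the dependencies $s\to s^*$ and $s^*\to s$. Then replace each dependency $C\to s$, old or new, by the saturated statement $I(s,S^+-Cs\,|\,C)$. This statement says that, if $t$ and $t'$ agree on $C$, then replacing $t[s]$ by $t'[s]$ in $t$ gives a tuple of the relation. The resulting set $\mathcal C$ is stable. Duplicating every column of a model of $\Sigma$ gives a relation satisfying $\mathcal C$.

Conversely, let $R$ satisfy $\mathcal C$. For $s\in S$, form the bipartite graph whose edges are the pairs $(t[s],t[s^*])$ with $t\in R$. By the two statements linking $s$ and $s^*$, the edge of a tuple can be replaced by any adjacent edge without leaving $R$. Hence, it can be replaced by any edge of the same component. Let $\bar R$ be the relation over $S$ obtained by recording only the component for each $s$. Every choice of edges whose components form a tuple of $\bar R$ is then a tuple of $R$. Thus, if $R$ violates $I(a,b|\emptyset)$, so does $\bar R$.

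Fix one edge in each component, and use these edges to lift tuples of $\bar R$ to $R$. Lifts agree wherever the original tuples agree. So witnesses in $R$ give witnesses in $\bar R$. If $C\to s$ is in $\Sigma$ and two lifts $t,t'$ agree on $C$, then $(t'[s],t[s^*])$ is an edge, so $t$ and $t'$ have the same component for $s$. Therefore, $\bar R$ is a model of $\Sigma$. ∎

## 4 Undecidability of the Relational Stable CI Implication Problem

We reduce from the word problem in three steps. The first expresses it as a question about a large finite pattern of tuples. The second shows how three tuples can be made to generate such a pattern. The third turns the resulting question into a single CI statement. In each step, the delicate part is the counterexample, which must satisfy the premises under every enlarged conditioning set. A value is called *private* if only one tuple takes it.

### *4.1 Equations in Groups*

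**Definition 11** *An* equation instance *consists of a finite set $\Lambda$ of symbols, distinct symbols $\iota,\omega\in\Lambda$, and a set of equations $\alpha\beta=\gamma$ with $\alpha,\beta,\gamma\in\Lambda$. The equations must include $\iota\alpha=\alpha$ and $\alpha\iota=\alpha$ for all $\alpha\in\Lambda$. A* solution *in a group $\Gamma$ is a map $\varphi:\Lambda\to\Gamma$ that satisfies the equations. It is* non-trivial *if $\varphi(\omega)\ne1_\Gamma$.*

**Theorem 12** *It is undecidable whether an equation instance has a non-trivial solution in some group. It is also undecidable whether it has one in some finite group.*

**Proof:** There is a finitely presented group in which it is undecidable whether a given word is trivial [14,15]. There is also one in which it is undecidable whether a given word is trivial in every finite quotient. This is due to Slobodskoi [16]; see [17, Theorem 2.1]. Given a presentation and a word, introduce symbols for the generators, their inverses, and the prefixes of the relators and of the word. Add the equations that define these symbols, equate each relator with $\iota$, and equate the word with a new symbol $\omega$. Solutions then correspond to homomorphisms from the presented group. ∎

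For the rest of this section, we fix an equation instance.

### *4.2 From Equations to Patterns*

Encoding word problems by dependencies with many rows is a classical idea (see, for instance, [18]). We use the standard construction of a covering graph, because it yields models that satisfy strong union.

Consider the graph with vertex set $N=N'\cup N''$, where
$$N'=\{0,1,2\},\qquad N''=\{\alpha_{01},\alpha_{12},\alpha_{02}\mid\alpha\in\Lambda\},$$
and where $\alpha_{ij}$ is adjacent exactly to $i$ and $j$. An equation $\theta$ of the form $\alpha\beta=\gamma$ determines the induced hexagon $H_\theta$ with vertices $0,\alpha_{01},1,\beta_{12},2,\gamma_{02}$. Every edge lies on such a hexagon.

Let $S_1$ consist of variables $v,c',c''$, variables $k_\varepsilon,s_\varepsilon$ for each edge $\varepsilon$, and a variable $s_\theta$ for each equation $\theta$. The system $\Sigma_1$ consists of
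$$
\begin{array}{ll}
I^\uparrow(v,s_\varepsilon|k_\varepsilon)\ \text{ and }\ v\to k_\varepsilon & \text{for every edge }\varepsilon;\\
s_\varepsilon\to s_\theta & \text{for every edge }\varepsilon\text{ of }H_\theta;\\
v\,s_\theta\to s_\varepsilon & \text{for all }\theta\text{ and }\varepsilon.
\end{array}
$$
Let $m$ denote the variable $s_\varepsilon$ for the edge $\varepsilon=\{0,\omega_{01}\}$.

Let $\mathcal J$ be the family consisting of the singletons of $N$, the edges, $N'$, and $N''$. To each $J\in\mathcal J$ we assign a set $S_J\subseteq S_1$:

- $S_J=S_1$ if $J$ is a singleton;
- $S_\varepsilon=\{k_\varepsilon,s_\varepsilon\}$ for the three edges of the path $0,\iota_{01},1,\omega_{01}$, and $S_\varepsilon=\{k_\varepsilon\}$ for all other edges; and
- $S_{N'}=\{c'\}$ and $S_{N''}=\{c''\}$.

**Definition 13** *A* pattern *in a relation over $S_1$ is a family $(z_i)_{i\in N}$ of its tuples such that $z_i$ and $z_j$ agree on $S_J$ whenever $i,j\in J\in\mathcal J$. It is* open *if $z_0[m]\ne z_{\omega_{01}}[m]$.*

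**Lemma 14** *(a) If a (finite) model of $\Sigma_1$ has an open pattern, then the instance has a non-trivial solution in a (finite) group.*

*(b) If the instance has a non-trivial solution in a (finite) group, then there is a (finite) model $Y$ of $\Sigma_1$ with a pattern $(z_i)$ that has the following properties. Here $Y'=\{z_i\mid i\in N'\}$ and $Y''=\{z_j\mid j\in N''\}$.*

- *(A1) $Y'$ is a $c'$-class, and $Y''$ is a $c''$-class.*
- *(A2) If $i\in N'$, $j\in N''$, $J\in\mathcal J$, and $z_i,z_j$ agree on $S_J$, then $i,j\in J$.*
- *(A3) No tuple of $Y'$ agrees on $m$ with a tuple of $Y''$.*

**Proof:** (a) Let $F_i$ be the class $[z_i]_v$, in which we identify tuples that agree on all the variables $s_\varepsilon$ of edges. Let $\varepsilon=\{i,j\}$ be an edge and $t\in F_i$. Then $t$ agrees with $z_i$, and hence with $z_j$, on $k_\varepsilon$. By $I(v,s_\varepsilon|k_\varepsilon)$, some $t'\in F_j$ agrees with $t$ on $s_\varepsilon$. It is unique in $F_j$, because $\varepsilon$ lies on a hexagon $H_\theta$, the variable $s_\varepsilon$ determines $s_\theta$, and $v\,s_\theta$ determines all edge variables. This defines a *transport* from $F_i$ to $F_j$, whose inverse is the transport in the opposite direction. Transport along the edges of $H_\theta$ preserves $s_\theta$, so transport around $H_\theta$ is the identity.

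Let $T_{ij}(\alpha):F_i\to F_j$ be the transport through $\alpha_{ij}$, and compose maps from left to right. Each equation $\alpha\beta=\gamma$ gives $T_{01}(\alpha)T_{12}(\beta)=T_{02}(\gamma)$. Identify $F_1$ and $F_2$ with $F_0$ by means of $T_{01}(\iota)$ and $T_{02}(\iota)$. The equation $\iota\iota=\iota$ shows that $T_{12}(\iota)$ is the identity. The equations $\alpha\iota=\alpha$ and $\iota\alpha=\alpha$ then show that $T_{01}=T_{02}=T_{12}$. This common map $\varphi$ is a solution in the symmetric group of $F_0$.

Transport along $0,\iota_{01},1,\omega_{01}$ takes $z_0$ to $z_{\omega_{01}}$. One more step, back to $0$, gives $t\in F_0$ with $t[m]=z_{\omega_{01}}[m]\ne z_0[m]$. Hence, $\varphi(\omega)^{-1}$ moves $z_0$, and $\varphi$ is non-trivial.

(b) Let $\varphi$ be a non-trivial solution in $\Gamma$. Form the graph on $N\times\Gamma$ in which $(\alpha_{ij},\sigma)$ is adjacent to $(i,\sigma)$ and $(j,\sigma\varphi(\alpha))$. A vertex $(i,\sigma)$ has exactly one neighbor above each neighbor of $i$. Since $\varphi$ is a solution, the part above $H_\theta$ is a disjoint union of copies of $H_\theta$. Put $z_i=(i,1_\Gamma)$, with the single exception $z_{\omega_{01}}=(\omega_{01},\varphi(\omega)^{-1})$.

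The relation $Y$ has one tuple for each vertex $(i,\sigma)$, with the following values.

- The value of $v$ is $i$.
- The value of $k_\varepsilon$ is $\varepsilon$ if $i\in\varepsilon$, and $i$ otherwise.
- The value of $s_\varepsilon$ is the edge above $\varepsilon$ through $(i,\sigma)$ if $i\in\varepsilon$, and is private otherwise.
- The value of $s_\theta$ is the copy of $H_\theta$ through $(i,\sigma)$ if $i$ lies on $H_\theta$, and is private otherwise.
- The variable $c'$ is constant on $Y'$ and private elsewhere. The variable $c''$ is constant on $Y''$ and private elsewhere.

The functional dependencies clearly hold. Suppose that $t,t'$ agree on $k_\varepsilon$ and differ on $v$ and $s_\varepsilon$. Then they are non-adjacent vertices above the two ends of $\varepsilon$. They agree on no other variable. In particular, agreement on $s_\theta$ would make them adjacent, since $H_\theta$ is induced. So the neighbor of $t'$ above $t[v]$ is a witness. Thus, $Y$ is a model of $\Sigma_1$.

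The vertices $z_0,z_{\iota_{01}},z_1,z_{\omega_{01}}$ form a path, so $(z_i)$ is a pattern. Property (A1) holds by definition. Property (A2) follows from the values of $v$, $k_\varepsilon$, $c'$, and $c''$. For (A3), the only pair that could agree on $m$ is $z_0,z_{\omega_{01}}$. These are not adjacent, because $\varphi(\omega)\ne1_\Gamma$. ∎

### *4.3 From Patterns to Corners*

We will obtain the tuples of a pattern as the endpoints of the paths across a cube with one direction for each $i\in N$. The first step of a path will determine which tuple $z_i$ it reaches.

Let $S_2$ consist of $S_1$, a set $X=\{x_i\mid i\in N\}$ of coordinate variables, and variables $d_J,\bar d_J$ for $J\in\mathcal J$. We write $d_i$ for $d_{\{i\}}$. The system $\Sigma_2$ consists of $\Sigma_1|X$ and the following, for $i\in N$ and $J\in\mathcal J$:
$$
\begin{array}{lll}
(1)& I^\uparrow(x_i,d_i|\emptyset); &\\
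(2)& d_J\to x_i\ \text{ and }\ d_i\to\bar d_J & \text{if } i\notin J;\\
(3)& d_i\to d_J & \text{if } i\in J\ne\{i\};\\
(4)& X\,d_J\to\bar d_J\ \text{ and }\ X\,\bar d_J\to s & \text{for } s\in S_J.
\end{array}
$$
We give four of the variables short names:
$$e=d_{N'},\qquad f=d_{N''},\qquad g=\bar d_{N'},\qquad h=\bar d_{N''}.$$

**Definition 15** *A* corner *in a relation over $S_2$ is a triple $(u',u,u'')$ of its tuples with $u'[e]=u[e]$ and $u''[f]=u[f]$. It is* open *if no tuple of $[u']_g$ agrees on $m$ with a tuple of $[u'']_h$.*

**Lemma 16** *(a) If a (finite) model of $\Sigma_2$ has an open corner, then a (finite) model of $\Sigma_1$ has an open pattern.*

*(b) Let $Y$ be as in Lemma 14(b). There is a model $Z$ of $\Sigma_2$, finite if $Y$ is, with a corner $(u',u,u'')$ that has the following properties. Here $E=[u]_e$, $F=[u]_f$, $G=[u']_g$, and $H=[u'']_h$.*

- *(B1) $ag(w,w')\subseteq ag(w,u)$ for all $w\in E$ and $w'\in F$.*
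- *(B2) No tuple of $G$ agrees on $m$ with a tuple of $H\cup F$, and no tuple of $H$ agrees on $m$ with a tuple of $G\cup E$.*
- *(B3) A tuple of $E$ that agrees on $m$ with a tuple of $G$ belongs to $G$. The same holds for $F$ and $H$.*

**Proof:** (a) Let $(u',u,u'')$ be an open corner. Put $\xi_i=u'[x_i]$ for $i\in N'$, and $\xi_i=u''[x_i]$ for $i\in N''$. By (1), for every tuple $t$ and every $i$, we can choose a tuple $t\cdot i$ that has the value $\xi_i$ on $x_i$ and agrees with $t$ on $d_i$. By (2) and (3), this step preserves $x_j$ for $j\ne i$, preserves $d_J$ when $i\in J$, and preserves $\bar d_J$ when $i\notin J$. For an ordering $\tau$ of $N$, let $u\cdot\tau$ be the result of applying all the steps to $u$ in that order. It has the value $\xi$ on $X$.

Suppose that $\tau$ lists the elements of $J\in\mathcal J$ first. After these $|J|$ steps, the current tuple agrees with $u$ on $d_J$. Its coordinates are those of $\xi$ inside $J$ and those of $u$ outside $J$. By (4), its value on $\bar d_J$ therefore does not depend on $\tau$, and the remaining steps preserve this value. By (4) again, we obtain:

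$(*)$ All tuples $u\cdot\tau$ for which $\tau$ lists $J$ first agree on $\bar d_J$ and on $S_J$.

The tuples with the value $\xi$ on $X$ project to a model of $\Sigma_1$. Let $z_i$ be the projection of $u\cdot\tau$, where $\tau$ is any ordering that starts with $i$. This is well defined, by $(*)$ for $J=\{i\}$. If $i,j\in J$, there are orderings that list $J$ first and start with $i$ and with $j$, respectively. So $(z_i)$ is a pattern, again by $(*)$.

Finally, let $\tau'$ start with $0$ and list $N'$ first. By (2), $u'$ and $u$ have the same coordinates outside $N'$. So the tuple reached after the first $|N'|$ steps agrees with $u'$ on $X$ and on $e$, and hence on $g$. Therefore, $u\cdot\tau'\in[u']_g$. In the same way, $u\cdot\tau''\in[u'']_h$ if $\tau''$ starts with $\omega_{01}$ and lists $N''$ first. Since the corner is open, $z_0[m]\ne z_{\omega_{01}}[m]$.

(b) The relation $Z$ has a tuple $(\xi,y)$ for each $\xi\in\{0,1\}^N$ and $y\in Y$, and one additional tuple $u$. Write $\xi|_J$ for a restriction of $\xi$, and $\mathbf 0,\mathbf 1$ for constant vectors. Let $z_J$ be the common value on $S_J$ of the tuples $z_i$ with $i\in J$. The values are as follows.

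| Variable | Value in $(\xi,y)$ | Value in $u$ |
|---|---|---|
| $x_i$ | $\xi_i$ | $0$ |
| $d_J$ | $(\xi\vert_{N-J},\ y[S_J])$ | $(\mathbf 0,\ z_J)$ |
| $\bar d_J$ | $(\mathbf 1,\ y[S_J])$ if $\xi\vert_J=\mathbf 1$; otherwise $\xi\vert_J$ | $\mathbf 0$ |
| $s\in S_1$ | $(\mathbf 1,\ y[s])$ if $\xi=\mathbf 1$; otherwise $\xi$ | $\mathbf 0$ |

For each $i$, the tuple $u$ agrees with $(\mathbf 0,z_i)$ on all variables except possibly the $d_J$ with $i\notin J$. With this observation, the dependencies (2)–(4) can be read off the table.

Consider $\Sigma_1|X$. Tuples with the same coordinates $\xi\ne\mathbf 1$ agree on all of $S_1$, so there is nothing to check for them. The tuples with coordinates $\mathbf 1$ form a copy of $Y$. In this copy, agreement on $d_J$ or on $\bar d_J$ is the same as agreement on $S_J$. So witnesses in $Y$ remain witnesses.

For (1), let $t,t'$ differ on $x_i$. Obtain $t''$ by changing the $i$-th coordinate of $t'$, where we first replace $t'$ by $(\mathbf 0,z_i)$ if $t'=u$. Then $t''$ agrees with $t$ on $x_i$ and with $t'$ on $d_i$. The tuples $t,t'$ can agree only on variables that do not record the $i$-th coordinate. These are the $x_j$ with $j\ne i$, the $d_J$ with $i\in J$, and the $\bar d_J$ with $i\notin J$. All of them are determined by $d_i$, so $t''$ is a witness. Thus, $Z$ is a model of $\Sigma_2$.

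Let $u'=(\xi',z_0)$ and $u''=(\xi'',z_{\omega_{01}})$, where $\xi'$ and $\xi''$ are the indicator vectors of $N'$ and $N''$. Then $(u',u,u'')$ is a corner. By (A1),
$$
\begin{aligned}
E&=\{u\}\cup\{(\xi,y)\mid \xi|_{N''}=\mathbf 0,\ y\in Y'\}, & G&=\{(\xi,y)\mid \xi|_{N'}=\mathbf 1,\ y\in Y'\},\\
F&=\{u\}\cup\{(\xi,y)\mid \xi|_{N'}=\mathbf 0,\ y\in Y''\}, & H&=\{(\xi,y)\mid \xi|_{N''}=\mathbf 1,\ y\in Y''\}.
\end{aligned}
$$
Tuples that agree on $m$ have the same coordinates. This gives (B3), and it gives (B2) for the pairs $G,F$ and $H,E$. Tuples of $G$ and $H$ with the same coordinates have coordinates $\mathbf 1$, and then they differ on $m$ by (A3).

Property (B1) is trivial if $w$ or $w'$ is $u$. Otherwise, $w=(\xi,z_i)$ and $w'=(\eta,z_j)$ with $i\in N'$ and $j\in N''$. The vectors $\xi$ and $\eta$ have disjoint supports, so they are $0$ wherever they coincide. Hence, if $w,w'$ agree on a coordinate variable, on some $\bar d_J$, or on some $s\in S_1$, then the common value is that of $u$. If they agree on $d_J$, then $\xi|_{N-J}=\mathbf 0$, and $i\in J$ by (A2). So $w[d_J]=u[d_J]$ as well. ∎

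### *4.4 From Corners to a Single CI Statement*

Let $S_3$ consist of $S_2$ and seven new variables $o,\tilde e,\tilde f,p,q,a,b$. The system $\Sigma_3$ consists of $\Sigma_2|o$, the dependencies $e\to o$ and $f\to o$, and
$$
\begin{array}{llll}
I^\uparrow(p,q|\emptyset), & I^\uparrow(a,\tilde e|p), & I^\uparrow(g,e|\tilde e), & I^\uparrow(a,m|g),\\
I^\uparrow(a,b|m), & I^\uparrow(b,\tilde f|q), & I^\uparrow(h,f|\tilde f), & I^\uparrow(b,m|h).
\end{array}
$$

**Lemma 17** *(a) If a (finite) model of $\Sigma_3$ violates $I(a,b|\emptyset)$, then a (finite) model of $\Sigma_2$ has an open corner.*

*(b) Let $Z$ be as in Lemma 16(b). There is a model of $\Sigma_3$, finite if $Z$ is, that violates $I(a,b|\emptyset)$.*

**Proof:** (a) Let $t,t'$ be tuples such that no tuple has both the values $t[a]$ and $t'[b]$. We choose tuples in turn:

- $u$ with $u[p]=t[p]$ and $u[q]=t'[q]$, by $I(p,q|\emptyset)$;
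- $t_1$ with $t_1[a]=t[a]$ and $t_1[\tilde e]=u[\tilde e]$, by $I(a,\tilde e|p)$; and
- $u'$ with $u'[g]=t_1[g]$ and $u'[e]=u[e]$, by $I(g,e|\tilde e)$.

Symmetrically, we obtain $t_2$ and $u''$ with $t_2[b]=t'[b]$, $u''[h]=t_2[h]$, and $u''[f]=u[f]$. The tuples $u',u,u''$ lie in one $o$-class. This class projects to a model of $\Sigma_2$ in which they form a corner.

Suppose that $z'\in[u']_g$ and $z''\in[u'']_h$ agree on $m$. Applying $I(a,m|g)$ to $t_1$ and $z'$ gives a tuple with the values $t[a]$ and $z'[m]$. Applying $I(b,m|h)$ to $t_2$ and $z''$ gives one with the values $t'[b]$ and $z''[m]$. Then $I(a,b|m)$ gives a tuple with the values $t[a]$ and $t'[b]$, a contradiction. So the corner is open.

(b) We first build a relation $W$ over $S_2\cup\{o,\tilde e,\tilde f\}$. It contains the tuples of $Z$, a *left copy* $y^\ell$ of each $y\in E\cup G$, and a *right copy* $y^r$ of each $y\in F\cup H$. The values are as follows.

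- A tuple of $Z$ keeps its values on $S_2$ and has $o=0$.
- A left copy $y^\ell$ has the values of $y$ on $g$ and $m$. If $y\in E$, it has $o=\ell$ and the new value $(\ell,y[s])$ on every other $s\in S_2$. If $y\in G-E$, all its other values are private.
- Right copies are defined symmetrically, with $h,F,H,r$ in place of $g,E,G,\ell$.
- The variable $\tilde e$ has the value $*$ on $E\cup E^\ell$ and is private elsewhere. The variable $\tilde f$ has the value $*$ on $F\cup F^r$ and is private elsewhere.

A left copy and a tuple of $Z$ can agree only on $g,m,\tilde e$. A tuple of $(G-E)^\ell$ can agree with another tuple only on $g,m$. The symmetric statements hold on the right. Put
$$A=G^\ell,\qquad P=E\cup E^\ell\cup G^\ell,\qquad B=H^r,\qquad Q=F\cup F^r\cup H^r.$$
By (B1), $P\cap Q=E\cap F=\{u\}$.

We call $a,p,b,q$ the *flags*. Let $R$ consist of all extensions of tuples $w\in W$ by flag values in $\{0,1\}$, subject to two conditions. First, $a\le p$ and $b\le q$. Second, a flag may be $1$ only if $w$ belongs to the set named by the corresponding capital letter. The values $a=1$ and $b=1$ both occur, but never together. So $R$ violates $I(a,b|\emptyset)$.

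The $o$-classes of $W$ are $Z$, $E^\ell$, $F^r$, and singletons. On $S_2$, they are copies of $Z$, $E$, $F$, and singletons, so they are models of $\Sigma_2$ by Lemma 9(b). Each value of $e$ or $f$ occurs in only one $o$-class. Hence, all functional dependencies hold.

It remains to find witnesses. Let $t,t'\in R$ be a pair that needs one, and let $w,w'\in W$ be the tuples they extend. The construction is symmetric in left and right, so there are five cases.

*Case 1: the statements of $\Sigma_2|o$, and $I^\uparrow(g,e|\tilde e)$.* It suffices to find a witness $w''\in W$ for $w,w'$ that lies in each of the sets $A,P,B,Q$ that contains both. We can then give each flag the minimum of its values in $t$ and $t'$.

For $\Sigma_2|o$, take a witness with respect to $S_2$ in the common $o$-class. Suppose this class is $Z$. Then the distinct tuples $w,w'$ agree on $\tilde e$, or both lie in $P$, only if both lie in $E$. Since $E$ is an $e$-class, the witness then lies in $E$ too. The same applies to $\tilde f$, $Q$, and $F$, while $A$ and $B$ do not meet $Z$. Now suppose the class is $E^\ell$. On it, $\tilde e$ is constant and $\tilde f$ is private. It is contained in $P$, misses $Q$, and meets $A$ in one of its $g$-classes. So the witness again has the required properties. The class $F^r$ is symmetric.

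For $I^\uparrow(g,e|\tilde e)$, one of $w,w'$ lies in $E$ and the other in $E^\ell$. Let $w''$ be the counterpart of $w$ on the side of $w'$. It agrees with $w'$ on $e$, and with $w$ on $\{g,m,\tilde e\}\supseteq ag(w,w')$. It lies in $P$, the only one of the four sets that contains both $w$ and $w'$.

*Case 2: $I^\uparrow(a,m|g)$.* If $t[a]=0$, then $t'$ with $a$ reset to $0$ is a witness. Otherwise, $w\in A$. It then suffices to find $w''\in A$ that agrees with $w'$ on $m$ and on $ag(w,w')$, and to give it the flags of $t$. Since $w'$ agrees with $w$ on $g$, we have $w'\in A\cup G$. If $w'\in A$, take $w''=w'$. If $w'\in G$, take $w''=(w')^\ell$. This tuple agrees with $w'$ on $g$ and $m$, and also on $\tilde e$ if $w'[\tilde e]=*$.

*Case 3: $I^\uparrow(a,\tilde e|p)$.* As in Case 2, we may assume that $t[a]=1$, so that $w\in A$ and $w'\in P$. We need $w''\in A$ that agrees with $w'$ on $\tilde e$ and on $ag(w,w')$. If $w'\in A$, take $w''=w'$. Otherwise, $w'$ is $y$ or $y^\ell$ for some $y\in E$. Since $w$ differs from $w'$ on $\tilde e$, we have $w\in(G-E)^\ell$, and so $ag(w,w')\subseteq\{g,m\}$. If this set is empty, take $w''=(u')^\ell$. If not, then $y\in G$, by the definition of $G$ or by (B3), and we take $w''=y^\ell$.

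*Case 4: $I^\uparrow(a,b|m)$.* If $t[a]=0$, reset $a$ to $0$ in $t'$. If $t'[b]=0$, reset $b$ to $0$ in $t$. Otherwise, $w\in G^\ell$ and $w'\in H^r$ agree on $m$, which contradicts (B2).

*Case 5: $I^\uparrow(p,q|\emptyset)$.* If $t[p]=0$, then $t[a]=0$, and $t'$ with $p$ and $a$ reset to $0$ is a witness. The case $t'[q]=0$ is symmetric. Otherwise, $w\in P$ and $w'\in Q$, and $t'[p]=t'[a]=t[q]=t[b]=0$. We claim that $u$, with the flags $p=q=1$ and $a=b=0$, is a witness. We must show that $u$ agrees with $w$ on $ag(w,w')$. This is trivial if $w=w'$, since then $w=u$.

Suppose first that $w\in E\cup E^\ell$ and $w'\in F\cup F^r$. A common value on $o$, $\tilde e$, or $\tilde f$ is $0$ or $*$, as it is in $u$. A common value on $s\in S_2$ cannot carry a tag $\ell$ or $r$. So it is a common value of the originals in $E$ and $F$, and it equals $u[s]$ by (B1).

Suppose next that $w\in(G-E)^\ell$. Then $ag(w,w')\subseteq\{g,m\}$, and $m$ is excluded by (B2). If $w'$ agrees with $w$ on $g$, then $w'$ is not a right copy, so $w'\in F$. It agrees on $g$ with $u'\in E$, so (B1) gives $u[g]=u'[g]=w[g]$. The remaining possibility, $w'\in(H-F)^r$, is symmetric.

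Thus, $R$ is a model of $\Sigma_3$. ∎

Combining the three steps gives our main result.

**Theorem 18** *Given a stable set $\mathcal C$ and variables $a,b$, it is undecidable whether $\mathcal C\models_{rel}I(a,b|\emptyset)$, and it is undecidable whether $\mathcal C\models_{fin}I(a,b|\emptyset)$. Both problems remain undecidable on the instances with $\mathcal C\models_{prob}I(a,b|\emptyset)$.*

**Proof:** The system $\Sigma_3$ can be computed from the equation instance. By parts (a) and (b) of Lemmas 14, 16, and 17, it has a (finite) model that violates $I(a,b|\emptyset)$ if and only if the instance has a non-trivial solution in a (finite) group. Lemma 10 replaces $\Sigma_3$ by a stable set, and Theorem 12 gives undecidability. The instances with $\mathcal C\not\models_{prob}I(a,b|\emptyset)$ can be recognized by Theorem 4, and they are negative instances of both problems by Proposition 5. Removing them therefore preserves undecidability. ∎

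## 5 Axiomatizations and Perfect Models

Theorems 7 and 18 immediately give the following.

**Corollary 19** *Implication from stable sets is undecidable relative to possibility measures on finite domains, both in the minimum sense and in the product sense.*

Example 6 might suggest that system $\mathcal A$ could be repaired for relations by replacing strong contraction with other rules. For finite relations, this is impossible.

**Corollary 20** *No inference system with recursively enumerable derivations is sound and complete for implication from stable sets relative to finite relations. Moreover, $\models_{fin}$ and $\models_{rel}$ differ on stable sets.*

**Proof:** Finite counterexamples can be enumerated. If the valid instances of $\models_{fin}$ could be enumerated too, the problem would be decidable. The valid instances of $\models_{rel}$ can be enumerated, because Definition 2 is first-order. ∎

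A relation is a *perfect model* for $\mathcal C$ if the CI statements it satisfies are exactly the members of $\mathcal C$. The corresponding probabilistic question is decidable: a stable set has a perfect probability measure exactly when it is closed under $\mathcal A$ [11].

**Corollary 21** *It is undecidable whether a stable set has a finite relation as a perfect model. Hence, no computable function of $|S|$ bounds the size of a smallest such model, over all stable sets that have one.*

**Proof:** Let $\mathcal C$ be stable, and let $\mathcal D=\{c\mid\mathcal C\models_{fin}c\}$. Suppose that $I(A,B|C)\in\mathcal D$ and $s\notin ABC$. By Lemma 9(b), every $s$-class of a finite relation satisfying $\mathcal C$ also satisfies $\mathcal C$, and hence $I(A,B|C)$. So $I(A,B|Cs)\in\mathcal D$, and $\mathcal D$ is stable.

The product of two relations, formed by pairing values variable by variable, satisfies a CI statement exactly when both factors do. Take one finite counterexample for each statement outside $\mathcal D$. Their product is a finite perfect model for $\mathcal D$.

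It follows that $\mathcal C\not\models_{fin}c$ if and only if some stable set that contains $\mathcal C$ and omits $c$ has a finite perfect model. There are only finitely many stable sets over $S$. So a test for finite perfect models would decide $\models_{fin}$, contradicting Theorem 18. A computable size bound would provide such a test. ∎

Figure 1 compares the calculi.

| **Stable premises** | **Probability measures** | **Finite relations, possibility measures** | **Arbitrary relations** |
|---|---|---|---|
| Strong contraction sound | Yes [12] | No | No |
| Implication problem | coNP-complete [11] | Undecidable | Undecidable |
| Valid instances enumerable | Yes | No | Yes |

Fig. 1. Implication from stable sets of CI statements in different calculi.

## 6 Discussion and Future Work

We have shown that the good algorithmic behavior of stable conditional independence depends on the calculus. For relations and possibility measures, the propositional test of [11] remains a correct way to refute an implication, by Proposition 5 and Theorem 7. However, no algorithm can tell which of the implications that pass this test are valid. Among the restrictions on embedded multivalued dependencies, saturation gives a polynomial-time problem, whereas closure under strong union leaves the problem undecidable.

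Our reduction uses a number of non-saturated sets $I^\uparrow(a,b|C)$ that grows with the equation instance. We do not know whether a fixed number of them, together with saturated statements, already gives undecidability. It would also be useful to find structural conditions on a stable set, weaker than saturation, under which relational and probabilistic implication coincide. Under such conditions, SAT solvers would decide the implication problem in all the calculi considered here.
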